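# Approximations for Pearson's chi-square statistic beyond the rate 1/n for typical probability weights, and their application to confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ observations and $d+1\ge 6$ categories, the chi-square approximation of Pearson's statistic has error $O(1/n)$, and no continuous approximation does better uniformly in the probability weights. We show that this barrier is due to a small set of weights. Outside a set of arbitrarily small measure, an explicit expansion approximates the distribution function with error $O(n^{-d/4-1/8+\varepsilon})$, uniformly in the threshold. At a fixed threshold, the root mean square error over the weights has exact order $n^{-(d+1)/4}$, and we compute the constant. We deduce the exact asymptotics of the uncorrected chi-square error for typical weights with five or more categories. We also construct convex confidence sets with correspondingly small coverage error.

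## 1. Introduction

How accurate is a confidence set for the weights of a discrete distribution when it is obtained by inverting Pearson's test? Suppose that $n$ i.i.d. observations fall into $d+1$ categories with probabilities $p_1,\dots,p_{d+1}$, and let $F_{n,p}$ be the cumulative distribution function (c.d.f.) of Pearson's statistic. The set built with threshold $\ell$ covers $p$ with probability $F_{n,p}(\ell)$, so everything depends on how well $F_{n,p}$ can be approximated. Bax and Ouimet (2023, Theorem 2.7) compared it with the $\chi^2_d$ c.d.f. $G_d$. For $\min_i p_i\ge1/\tau$ and $n\ge\tau^4$, their bound is
$$|F_{n,p}(\ell)-G_d(\ell)|\le 1.26\,\tau^3(d+1)(\log n)^{3/2}n^{-1/2}.\tag{1.1}$$

Better orders in $n$ are known. Berry–Esseen bounds remove the logarithm; see Ling (2026) and Zhilova (2026) for recent versions. Esseen (1945) and Yarnold (1972) obtained $O(n^{-d/(d+1)})$, and Assylbekov (2010) obtained the exponents $19/25$ for $d=3$ and $13/16$ for $d=4$. For $d\ge5$, the order is $1/n$, by Götze and Ulyanov (2003) and Götze and Zaitsev (2014). Gaunt, Pickett and Reinert (2017) proved explicit bounds of order $1/n$ for smooth test functions. A bound on the c.d.f. that is uniform in $p$ cannot go further, even with continuous correction terms, because $F_{n,p}$ can have jumps of size $1/n$ (Remark 2.4).

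In this paper, we go past $1/n$ by discarding a small set of weights. Let $E_{n,p}$ be $G_d$ plus $\lfloor(d+1)/4\rfloor$ Edgeworth terms, the first of which is due to Hoel (1938). We prove that $\sup_\ell|F_{n,p}(\ell)-E_{n,p}(\ell)|$ is $O(n^{-d/4-1/8+\varepsilon})$ in $L^4(\mathrm dp)$. The exponent is $7/8$ for four categories, $9/8$ for five, $11/8$ for six and $19/8$ for ten. At a fixed threshold, as in (1.1), we find the exact root mean square order $n^{-(d+1)/4}$. The upper bound there needs only an average over a ball of radius $1/n$, around any given vector of weights.

The difference $F_{n,p}-E_{n,p}$ is a weighted lattice point remainder for an ellipsoid; see Yarnold (1972) and Siotani and Fujikoshi (1984). The closest earlier work is in that subject. In our normalization, Bentkus and Götze (1999) and Götze (2004) obtained $o(1/n)$ for irrational ellipsoids, with $d\ge9$ and $d\ge5$ respectively. Jarník (1928) obtained the exponent $d/4$ for almost all diagonal forms. Kendall (1948) introduced the mean square over the center, and Colzani, Gariboldi and Gigante (2018) studied higher moments over the center and the radius.

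These results do not give our rates, because Pearson's ellipsoids form a $d$-parameter family in which $p$ fixes both the center and the shape. Proposition 2.2 and Theorem 2.3(b) below are the analogues of Kendall's and Jarník's theorems for this family. The main new point is Theorem 2.3(a), which passes the exponent $d/4$ while keeping the supremum over all thresholds. Its exponent is within $1/8$ of the best possible one, and we do not close that gap. Unlike the constant in (1.1), our constants are not explicit.

Section 2 states the results, and Section 3 applies them to confidence intervals. The proofs are in Appendix A, and the counting estimates they require are in Appendix B.

## 2. Definitions and theoretical results

Fix $d\ge1$ and $\tau>d+1$. For $p\in\mathbb R^d$, put $p_{d+1}=1-\sum_{i\le d}p_i$, and let
$$\mathscr P_\tau=\{p\in\mathbb R^d:\ p_i\ge1/\tau\text{ for }1\le i\le d+1\}.$$
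Measures of sets of weights are Lebesgue measures. We extend a count vector $k\in\mathbb Z^d$ by $k_{d+1}=n-\sum_{i\le d}k_i$, and a displacement $y\in\mathbb R^d$ by $y_{d+1}=-\sum_{i\le d}y_i$. Write
$$N=\sqrt n,\qquad \delta_{k,p}=\frac{k-np}{N},\qquad \Sigma_p=\operatorname{diag}(p)-pp^\top,\qquad Q_p(y)=y^\top\Sigma_p^{-1}y=\sum_{i=1}^{d+1}\frac{y_i^2}{p_i}.$$
Let $\phi_p$ be the $\mathrm{Normal}_d(0,\Sigma_p)$ density, and let $K\sim\mathrm{Multinomial}(n,p)$ have mass function $P_{n,p}$ on $\mathbb Z^d$. Pearson's statistic is $Q_p(\delta_{K,p})=\sum_{i=1}^{d+1}K_i^2/(np_i)-n$, and $F_{n,p}$ is its c.d.f.

The first step is a local expansion to all orders. Let $\varrho(x)=\frac1{12x}-\frac1{360x^3}+\cdots$ be Stirling's series. Define polynomials $q_r(y)$, whose coefficients are polynomials in the $1/p_i$, by the formal identity
$$\sum_{r\ge0}z^rq_r(y)=\exp\Big\{\frac{Q_p(y)}2+\varrho(z^{-2})-\sum_{i=1}^{d+1}\Big[\Big(\frac{p_i}{z^2}+\frac{y_i}z+\frac12\Big)\log\Big(1+\frac{zy_i}{p_i}\Big)+\varrho\Big(\frac{p_i}{z^2}+\frac{y_i}z\Big)\Big]\Big\}.\tag{2.1}$$
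The following statement is classical; see Bhattacharya and Rao (1976, §22).

**Proposition 2.1 (Local expansion).** *We have $q_0=1$, $\deg q_r\le3r$ and $q_r(-y)=(-1)^rq_r(y)$. For every $r_0\ge0$, uniformly in $p\in\mathscr P_\tau$,*
$$\sum_{k\in\mathbb Z^d}\Big|P_{n,p}(k)-N^{-d}\phi_p(\delta_{k,p})\sum_{r=0}^{r_0}N^{-r}q_r(\delta_{k,p})\Big|=O(N^{-r_0-1}).$$

With $J=\lfloor(d+1)/4\rfloor$, define
$$H_j(\ell,p)=\int_{Q_p(y)\le\ell}q_{2j}(y)\phi_p(y)\,\mathrm dy,\qquad E_{n,p}(\ell)=G_d(\ell)+\sum_{j=1}^Jn^{-j}H_j(\ell,p).$$
In polar coordinates, $H_j$ is seen to be a linear combination of $G_d,G_{d+2},\dots,G_{d+6j}$, with coefficients smooth in $p$. If $S=\sum_{i=1}^{d+1}1/p_i$ and $D=(d+1)(d+3)$, Hoel's term is given by
$$24H_1=2(1-S)G_d+3(3S-D)G_{d+2}-6(2S-D+1)G_{d+4}+(5S-3D+4)G_{d+6}.\tag{2.2}$$

The second step determines the size of the remainder at a fixed threshold.

**Proposition 2.2 (Fixed threshold).** *Let $d\ge1$ and $\ell>0$. There is $C=C(d,\tau,\ell)$ such that, for all $n\ge1$,*
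$$\sup_{p_0\in\mathscr P_\tau}\Big(n^d\int_{p\in\mathscr P_\tau,\ |p-p_0|\le1/n}|F_{n,p}(\ell)-E_{n,p}(\ell)|^2\,\mathrm dp\Big)^{1/2}\le Cn^{-(d+1)/4}.\tag{2.3}$$
*The order is exact, since*
$$\lim_{n\to\infty}n^{\frac{d+1}2}\int_{\mathscr P_\tau}|F_{n,p}(\ell)-E_{n,p}(\ell)|^2\,\mathrm dp=\frac{2\ell^{(d-1)/2}e^{-\ell}}{(2\pi)^{d+2}}\int_{\mathscr P_\tau}\sum_{m\in\mathbb Z^d\setminus\{0\}}(m^\top\Sigma_pm)^{-\frac{d+1}2}\,\mathrm dp.\tag{2.4}$$

The last step, and our main result, controls all thresholds simultaneously. Put
$$\Delta_n(p)=\sup_{\ell\in\mathbb R}|F_{n,p}(\ell)-E_{n,p}(\ell)|.$$

**Theorem 2.3 (C.d.f. comparison).** *Let $d\ge3$ and $\varepsilon>0$.*

*(a) There is $C=C(d,\tau,\varepsilon)$ such that, for all $n\ge1$,*
$$\Big(\int_{\mathscr P_\tau}\Delta_n(p)^4\,\mathrm dp\Big)^{1/4}\le Cn^{-d/4-1/8+\varepsilon}.\tag{2.5}$$
*In particular, for every $n\ge1$ and $\beta>0$, we have $\Delta_n(p)\le C\beta^{-1/4}n^{-d/4-1/8+\varepsilon}$ for all $p\in\mathscr P_\tau$ outside a set of measure at most $\beta$.*

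*(b) For almost every fixed $p\in\mathscr P_\tau$, we have $\Delta_n(p)=O(n^{-d/4+\varepsilon})$ as $n\to\infty$.*

**Remark 2.4.** For $d\ge4$, an exceptional set is unavoidable in (a). When all weights are equal, Pearson's statistic takes values in $n^{-1}\mathbb Z$, and by Markov's inequality it lies in $[0,2d]$ with probability at least $1/2$. Hence $F_{n,p}$ is at distance at least $1/(8dn+4)$ from every continuous function. Also, (2.4) shows that the exponent in (2.5) cannot exceed $d/4+1/4$. Further Edgeworth terms would not help, as they are $O(n^{-(d+2)/4})$.

The theorem identifies the error of the uncorrected approximation in (1.1).

**Corollary 2.5 (Exact chi-square error).** *If $d\ge4$, then*
$$n\sup_\ell|F_{n,p}(\ell)-G_d(\ell)|\longrightarrow\sup_\ell|H_1(\ell,p)|>0\qquad\text{in }L^4(\mathscr P_\tau).$$
*If $d\ge5$, the convergence also holds almost everywhere. If $d=3$, the $L^4(\mathscr P_\tau)$ norm of $\sup_\ell|F_{n,p}(\ell)-G_d(\ell)|$ is $O(n^{-7/8+\varepsilon})$.*

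It also gives a two-sided quantile coupling. Let $F_{n,p}^\star$ be the quantile function of $F_{n,p}$.

**Corollary 2.6 (Quantile coupling).** *Let $d\ge3$ and $0<x_1\le x_2$. For all large $n$, all $p\in\mathscr P_\tau$ and all $x\in[x_1,x_2]$, the equation $E_{n,p}(\ell)=G_d(x)$ has a unique solution $\ell_n(x,p)$ in $[x_1/2,2x_2]$. Uniformly in $x$ and $p$,*
$$\ell_n(x,p)=x-\frac{H_1(x,p)}{nG_d'(x)}+O(n^{-2}),\qquad F_{n,p}^\star(G_d(x))=\ell_n(x,p)+O(\Delta_n(p)).$$

## 3. Application to confidence intervals

### 3.1. Description of the problem

We observe $K\sim\mathrm{Multinomial}(n,p_0)$ with $p_0\in\mathscr P_\tau$ unknown, and we want a confidence interval for $f(p_0)$, where $f$ is a given continuous function such as the negative entropy. Following Bax and Ouimet (2023), we minimize and maximize $f$ over a convex confidence set.

Let $\alpha\in(0,1)$ and $x_\alpha=G_d^{-1}(1-\alpha)$. For $d\ge4$ and typical $p_0$, Theorem 2.3 shows that the usual set $\{p:Q_p(\delta_{K,p})\le x_\alpha\}$ has coverage $1-\alpha+H_1(x_\alpha,p_0)/n+o(1/n)$. We would like to remove this bias without losing convexity.

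### 3.2. Solution to the problem

We let the threshold depend on the weights being tested. With $\ell_n$ as in Corollary 2.6, define
$$\mathcal C_n=\{p\in\mathscr P_\tau:\ Q_p(\delta_{K,p})\le\ell_n(x_\alpha,p)\}.$$

**Theorem 3.1.** *Let $d\ge3$. For all $n\ge n_\star(d,\tau,\alpha)$ and all $p_0\in\mathscr P_\tau$,*
$$|\mathbb P(p_0\in\mathcal C_n)-(1-\alpha)|\le\Delta_n(p_0),\qquad \mathbb P\Big(\inf_{\mathcal C_n}f\le f(p_0)\le\sup_{\mathcal C_n}f\Big)\ge1-\alpha-\Delta_n(p_0).$$
*Moreover, $\mathcal C_n$ is convex whenever $K/n\in\mathscr P_{2\tau}$.*

With ten categories, for example, two correction terms give $\mathcal C_n$ a coverage error $O(n^{-19/8+\varepsilon})$ outside a set of weights of arbitrarily small measure.

## Appendix A. Proofs

We write $e(x)=e^{2\pi ix}$ and $\hat f(\xi)=\int f(y)e(-\xi\cdot y)\,\mathrm dy$. The notation $X\lesssim Y$ allows a constant depending on $d,\tau,\varepsilon$ and the order of any derivative involved. In the proof of Proposition 2.2, it may also depend on $\ell$. A quantity is *negligible* if it is uniformly $O(n^{-c})$ for every $c$. We may assume that $n$ is large. All estimates are uniform in $p\in\mathscr P_{2\tau}$.

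### Proof of Proposition 2.1

In the exponent of (2.1), the terms of order $z^{-1}$ and $z^0$ cancel, and the coefficient of $z^r$ has degree at most $r+2$ in $y$. The exponent is invariant under $(z,y)\mapsto(-z,-y)$. This proves the algebraic claims.

Take $z=1/N$ and $y=\delta_{k,p}$, so that $k_i=p_i/z^2+y_i/z$. If $|y|\le\log n$, then every $k_i$ is of order $n$. In that case $\log\{P_{n,p}(k)/(N^{-d}\phi_p(y))\}$ equals the exponent in (2.1), with $\varrho$ the exact remainder in Stirling's formula. Truncating the series and exponentiating shows that the $k$-th summand in the proposition is $O(N^{-d-r_0-1}(1+|y|)^{3r_0+3}\phi_p(y))$. These bounds sum to $O(N^{-r_0-1})$. The terms with $|y|>\log n$ have negligible sum, by Hoeffding's inequality and the decay of $\phi_p$. ∎

### Preliminaries for the next two proofs

Put
$$g_p=\phi_p\sum_{r=0}^{2J+1}N^{-r}q_r,\qquad \tilde F_p(\ell)=N^{-d}\sum_{k:\,Q_p(\delta_{k,p})\le\ell}g_p(\delta_{k,p}),\qquad c(\xi,\ell,p)=\int_{Q_p(y)\le\ell}g_p(y)e(-\xi\cdot y)\,\mathrm dy.$$
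By parity, $c(0,\ell,p)=E_{n,p}(\ell)$. Since $4(J+1)\ge d+2$, Proposition 2.1 gives
$$\|F_{n,p}-\tilde F_p\|_\infty\lesssim N^{-(d+2)/2}.\tag{A.1}$$

We also use the standard asymptotics of Fourier integrals over a ball (compare Herz, 1962). For smooth $f$ and $|\xi|\ge1$,
$$\int_{|z|\le1}f(z)e(-\xi\cdot z)\,\mathrm dz=a_+(\xi)e(|\xi|)+a_-(\xi)e(-|\xi|),\tag{A.2}$$
where $a_\pm$ depend linearly on $f$ and
$$\partial^\alpha a_\pm(\xi)=O\big(|\xi|^{-\frac{d+1}2-|\alpha|}\big),\qquad |a_\pm(\xi)|=\frac{|f(\mp\xi/|\xi|)|}{2\pi|\xi|^{(d+1)/2}}+O\big(|\xi|^{-\frac{d+3}2}\big).$$
Each constant is bounded by a multiple of some $C^r$ norm of $f$. Indeed, slicing perpendicularly to $\xi$ turns the integral into $\int_{-1}^1(1-t^2)^{(d-1)/2}f^*(t,\xi/|\xi|)e(-t|\xi|)\,\mathrm dt$ with $f^*$ smooth, and the two terms are the endpoint contributions (Erdélyi, 1956, §2.8).

The integral $c(\xi,\ell,p)$ has the form (A.2), with frequency $\sqrt\ell\,\Sigma_p^{1/2}\xi$ and
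$$f(z)=\ell^{d/2}(\det\Sigma_p)^{1/2}g_p(\sqrt\ell\,\Sigma_p^{1/2}z).\tag{A.3}$$
Finally, fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|y|\le1/2\}$ and vanishes outside the unit ball.

### Proof of Proposition 2.2

For $m\in\mathbb Z^d\setminus\{0\}$, let $\rho_m(p)=(\ell\,m^\top\Sigma_pm)^{1/2}$. By (A.2) and (A.3),
$$c(Nm,\ell,p)\,e(-nm\cdot p)=Y_m^+(p)+Y_m^-(p),\qquad Y_m^\pm(p)=b_m^\pm(p)\,e(\pm N\rho_m(p)-nm\cdot p),$$
where $|\partial_p^\alpha b_m^\pm|\lesssim(N|m|)^{-(d+1)/2}$. For each $m$, uniformly in $p$,
$$N^{d+1}|b_m^\pm(p)|^2\longrightarrow(2\pi)^{-d-2}\ell^de^{-\ell}\rho_m(p)^{-d-1}.\tag{A.4}$$

Write $p=p_0+x/n$ with $|x|\le2$. Up to a constant, the phase of $Y_m^\pm\overline{Y_{m'}^\pm}$ (with equal signs) is
$$-(m-m')\cdot x\pm N(\rho_m-\rho_{m'})(p_0+x/n).$$
Each $\partial_p^\alpha\rho_m$ is homogeneous of degree one in $m$ and smooth away from $m=0$, hence Lipschitz in $m$. So all $x$-derivatives of positive order of the second term are $O(|m-m'|/N)$. Integration by parts gives
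$$\Big|\int\zeta(x/2)\,Y_m^\pm\overline{Y_{m'}^\pm}\,\mathrm dx\Big|\lesssim N^{-d-1}(|m||m'|)^{-\frac{d+1}2}(1+|m-m'|)^{-d-1}.$$
By Schur's test, for $M\ge1$ and any finitely supported coefficients with $|t_m|\le1$,
$$n^d\int_{|p-p_0|\le1/n}\Big|\sum_{|m|\ge M}t_m(Y_m^++Y_m^-)\Big|^2\mathrm dp\lesssim N^{-d-1}\sum_{|m|\ge M}|m|^{-d-1}\lesssim\frac{N^{-d-1}}M.\tag{A.5}$$

For fixed $p$, the bounded periodic function $x\mapsto N^{-d}\sum_k(g_p\mathbf 1_{\{Q_p\le\ell\}})((k-x)/N)$ has Fourier series $\sum_mc(Nm,\ell,p)e(-m\cdot x)$. It is continuous at $x=np$ unless $Q_p(\delta_{k,p})=\ell$ for some $k$, which happens only for a null set of $p$. Its Fejér means at $np$ therefore converge to $\tilde F_p(\ell)$ for almost every $p$. By Fatou's lemma, (A.5) remains true with the sum replaced by
$$\mathcal R_M(p)=\tilde F_p(\ell)-E_{n,p}(\ell)-\sum_{0<|m|<M}(Y_m^++Y_m^-).$$
Taking $M=1$ and using (A.1) proves (2.3).

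Covering $\mathscr P_\tau$ by $O(n^d)$ balls gives $\int_{\mathscr P_\tau}|\mathcal R_M|^2\lesssim N^{-d-1}/M$. For fixed $M$, the finitely many functions $N^{(d+1)/2}Y_m^\pm$ with $0<|m|<M$ are asymptotically orthogonal on $\mathscr P_\tau$. Indeed, for distinct indices $m\ne m'$, the phase of the product has gradient of order $n$. For equal indices and opposite signs, the phase is $\pm2N\rho_m$, whose critical points form a closed null set because $\rho_m^2$ is a nonconstant polynomial. In both cases, we integrate by parts after smoothly cutting out a set of arbitrarily small measure.

Now use (A.1) and (A.4), let $n\to\infty$, and then let $M\to\infty$. This proves (2.4). ∎

### Proof of Theorem 2.3

Let $L=n^\gamma$, where $0<\gamma\le1/(4d)$ will be chosen small in terms of $d$ and $\varepsilon$. Write $X\lessapprox Y$ if $X\lesssim L^CY$ with $C$ depending only on $d$. Put
$$w_p(y)=g_p(y)\zeta(y/L),\qquad \varphi_p(t)=N^{-d}\sum_{k\in\mathbb Z^d}w_p(\delta_{k,p})\,e\big(tQ_p(\delta_{k,p})\big).$$
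The function $w_p$ and each of its $p$-derivatives are Schwartz functions of $y$, uniformly in $n$. Replacing $g_p$ by $w_p$ changes $\tilde F_p$ negligibly.

**Step 1: smoothing and low frequencies.** Let $\eta$ be a real even Schwartz function such that $\hat\eta=1$ on $[-1,1]$ and $\hat\eta=0$ outside $[-2,2]$. Put $\eta_T(x)=T\eta(Tx)$. The function $E_{n,p}$ is uniformly Lipschitz, and the Fejér kernel with spectrum $[-T,T]$ is unchanged by convolution with $\eta_T$. So Esseen's smoothing lemma (Feller, 1971, §XVI.3, Lemma 1) gives
$$\Delta_n(p)\lesssim\|(F_{n,p}-E_{n,p})*\eta_T\|_\infty+1/T.$$
Set $M_0=N^{1/(2d)}$ and $T_0=NM_0$. Let $\mathcal T$ be the set of numbers $2^jT_0\le n^d$ with $j\ge0$. We apply the smoothing inequality at $2\max\mathcal T$ and split the kernel as $\eta_{T_0}+\sum_{T\in\mathcal T}(\eta_{2T}-\eta_T)$.

By Poisson summation,
$$(\tilde F_p-E_{n,p})*\eta_{T_0}(\ell)=\sum_{m\ne0}\hat f_\ell(Nm)e(-nm\cdot p),\qquad f_\ell(y)=g_p(y)\int\mathbf 1_{\{Q_p(y)\le\ell-x\}}\eta_{T_0}(x)\,\mathrm dx.$$
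Since $\|\partial^\alpha f_\ell\|_1\lesssim T_0^{|\alpha|}$, the terms with $|m|>LM_0$ have negligible sum. For the other terms, (A.2) and (A.3) give $|c(Nm,\ell',p)|\lessapprox(N|m|)^{-(d+1)/2}$ uniformly in $\ell'\le L^2$. Small $\ell'$ cause no difficulty, because of the factor $(\ell')^{d/2}$ in (A.3). Increasing $\ell'$ beyond $L^2$ changes $c$ negligibly. As $\hat f_\ell(\xi)=\int c(\xi,\ell-x,p)\eta_{T_0}(x)\,\mathrm dx$, the whole sum is
$$\lessapprox N^{-(d+1)/2}M_0^{(d-1)/2}\le N^{-d/2-1/4}.$$

Next, let $\psi(\sigma)=\{\hat\eta(\sigma/2)-\hat\eta(\sigma)\}/(-2\pi i\sigma)$, a smooth function supported in $1\le|\sigma|\le4$. By Fourier inversion, $\tilde F_p*(\eta_{2T}-\eta_T)(\ell)$ differs negligibly from $u_{T,p}(T\ell)$, where
$$u_{T,p}(x)=\int\psi(\sigma)\varphi_p(T\sigma)e(-\sigma x)\,\mathrm d\sigma.$$
The same formula applies to $E_{n,p}$, whose Fourier–Stieltjes transform is $O(|t|^{-d/2})$. Its total contribution over $T\in\mathcal T$ is $O(T_0^{-d/2})=O(N^{-d/2-1/4})$. Together with (A.1), this gives
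$$\Delta_n(p)\lessapprox N^{-d/2-1/4}+\sum_{T\in\mathcal T}\|u_{T,p}\|_\infty.\tag{A.6}$$
Since $\mathcal T$ has $O(\log n)$ elements, part (a) will follow from
$$\int_{\mathscr P_\tau}\|u_{T,p}\|_\infty^4\,\mathrm dp\lessapprox N^{-2d-1},\qquad T\in\mathcal T.\tag{A.7}$$

**Step 2: expansion of the fourth moment.** The function $u_{T,p}$ is real and equals $u_{T,p}*\eta_4$. Hölder's inequality gives
$$\|u_{T,p}\|_\infty^4\lesssim\int u_{T,p}^4=\int_{\mathbb R^3}\prod_{j=1}^4\psi(\sigma_j)\varphi_p(T\sigma_j)\,\mathrm d\sigma,\qquad \sigma_4=-\sigma_1-\sigma_2-\sigma_3.$$
Choose a smooth $\omega(\lambda,p)\ge0$, supported in $[1,2]\times\mathscr P_{2\tau}$, with $\int\omega(\lambda,p)\,\mathrm d\lambda=1$ for $p\in\mathscr P_\tau$. We substitute $\sigma\mapsto\lambda\sigma$ in the last integral and integrate against $\omega$. The new variable $\sigma$ is confined to
$$\mathcal D=\{\sigma\in\mathbb R^3:\ 1/2\le|\sigma_j|\le4\text{ for }j=1,2,3,4\}.$$

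Write the four summation variables as $k+\kappa_1$, $k+\kappa_2$, $k+\kappa_3$ and $k$. Here $\kappa_j\in\mathbb Z^d$ and $|\kappa_j|\le R:=2LN$. Extend each $\kappa_j$ as a displacement, and define
$$s=\frac Tn,\qquad A_i=\sum_{j=1}^3\sigma_j\kappa_{ji},\qquad B_i=\sum_{j=1}^3\sigma_j\kappa_{ji}^2\qquad(1\le i\le d+1).$$
Let $A=(A_1,\dots,A_d)$. Note that $s\ge M_0/N$, $\sum_{i=1}^{d+1}A_i=0$ and $|B_i|\lesssim L^2n$. Because $\sum_{j=1}^4\sigma_j=0$, the terms quadratic in $k$ cancel, and the total phase has two expressions:
$$\Phi=N\delta_{k,p}\cdot\theta+\lambda s\sum_{i=1}^{d+1}\frac{B_i}{p_i}=\lambda s\sum_{i=1}^{d+1}\frac{2k_iA_i+B_i}{p_i},\qquad \theta=2\lambda s\,\Sigma_p^{-1}A.\tag{A.8}$$
Define
$$W(y,\lambda,p)=\lambda^3\omega(\lambda,p)\,w_p(y)\prod_{j=1}^3w_p(y+\kappa_j/N)\prod_{j=1}^4\psi(\lambda\sigma_j),$$
$$V(\lambda,p)=N^{-d}\sum_kW(\delta_{k,p},\lambda,p)\,e(\Phi),\qquad I(\kappa,\sigma)=\iint V(\lambda,p)\,\mathrm d\lambda\,\mathrm dp.$$
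The left side of (A.7) is $\lesssim N^{-3d}\int_{\mathcal D}\sum_\kappa|I|\,\mathrm d\sigma$. It therefore suffices to prove
$$\int_{\mathcal D}\sum_\kappa|I(\kappa,\sigma)|\,\mathrm d\sigma\lessapprox N^{d-1}.\tag{A.9}$$
There are only polynomially many $\kappa$, so negligible terms can be discarded.

We have two sources of cancellation. The first is Poisson summation in $k$, which gives
$$V(\lambda,p)=e\Big(\lambda s\sum_{i=1}^{d+1}\frac{B_i}{p_i}\Big)\sum_{h\in\mathbb Z^d}\hat W\big(N(h-\theta),\lambda,p\big)\,e(-nh\cdot p),\tag{A.10}$$
where the transform is taken in $y$. Because of the factor $w_p(y)$, the function $\hat W$ and all its derivatives decay rapidly, uniformly in $n$, $\kappa$ and $\sigma$. Hence
$$V=O(1),\quad\text{and }V\text{ is negligible unless }\operatorname{dist}(\theta,\mathbb Z^d)\le L/N.\tag{A.11}$$

The second comes from the coordinates $z_i=\lambda/p_i$, $1\le i\le d+1$. The map $(\lambda,p)\mapsto z$ is a diffeomorphism, with inverse $\lambda=1/\sum_iz_i^{-1}$ and $p_i=\lambda/z_i$. Suppose that $f$ is smooth, is supported in $[1,2]\times\mathscr P_{2\tau}$, and satisfies $|\partial^\alpha f|\lesssim X^{|\alpha|}$ for all $\alpha$, where $X\ge1$. For $\xi\in\mathbb R^{d+1}$, integration by parts in $z$ shows that
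$$\iint f(\lambda,p)\,e\Big(\lambda\sum_{i=1}^{d+1}\frac{\xi_i}{p_i}\Big)\mathrm d\lambda\,\mathrm dp\quad\text{is negligible unless }|\xi|\le LX.\tag{A.12}$$

Choose $c_0=c_0(d,\tau)>0$ such that $s|A|\le c_0$ implies $|\theta|\le1/2$ on the support of $\omega$. We split (A.9) into two parts accordingly.

**Step 3: the terms with $s|A|\le c_0$.** The terms $h\ne0$ in (A.10) have negligible sum. Since $|\theta|\ge s|A|$, (A.11) shows that $I$ is negligible unless $Ns|A|\le L$. In that case, (A.12) applies to $f=\hat W(-N\theta,\lambda,p)$ with $X=L$ and $\xi_i=sB_i$. Thus $I$ is negligible unless
$$|A_i|\le L/M_0\quad\text{and}\quad|B_i|\le L^2N/M_0\qquad(1\le i\le d).$$
The $i$-th pair of conditions involves only $v_i=(\kappa_{1i},\kappa_{2i},\kappa_{3i})\in\mathbb Z^3$, and $v_1,\dots,v_d$ determine $\kappa$. So at most $\nu(\sigma)^d$ values of $\kappa$ remain, where $\nu$ is defined in Lemma B.1(ii) and $M=M_0/L$. Since $I=O(1)$, that lemma bounds their contribution to (A.9) by a constant times
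$$R^d(M^{-2d}+R^{-1})(\log R)^{d+1}\lessapprox N^{d-1}.$$

**Step 4: the terms with $s|A|>c_0$.** Insert in $I$ a partition of unity $1=\sum_{r\in\mathbb Z^d}\chi(Np-r)$, where $\chi\ge0$ is smooth and compactly supported. In the piece indexed by $r$, only those $k$ with $|k-Nr|\lesssim LN$ occur.

For each such $k$, use the second expression in (A.8) and apply (A.12) to $f=\chi(Np-r)W(\delta_{k,p},\lambda,p)$, with $X=N$. The piece is negligible unless one of these $k$ satisfies
$$|2k_iA_i+B_i|\le LN/s\lesssim LN|A|\qquad\text{for all }i.$$
If it does, then $|2np_iA_i+B_i|\lesssim LN|A|$ for every $p$ in the support of the piece. Since $p_i\ge1/(2\tau)$, this implies $n|A|\lesssim L^2n+LN|A|$, and hence $|A|\lesssim L^2$.

Consequently, for suitable $Y\asymp L^2$ and $Z\asymp L^3N$, all the pieces that remain are supported over the set
$$\mathcal E(\kappa,\sigma)=\{p\in\mathscr P_{2\tau}:\ |A_i|\le Y\text{ and }|2np_iA_i+B_i|\le Z\text{ for }1\le i\le d\}.$$
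Up to a negligible term, $|I|\le\int_{\mathcal E}\int|V|\,\mathrm d\lambda\,\mathrm dp$.

For fixed $p$, some coordinate of $\theta$ has the form $\lambda t$ with $|t|\gtrsim1$, because $s|A|>c_0$. The set of $\lambda\in[1,2]$ for which $\lambda t$ is within $L/N$ of an integer has measure $O(L/N)$. By (A.11), up to a negligible term,
$$|I(\kappa,\sigma)|\lesssim(L/N)\operatorname{meas}\mathcal E(\kappa,\sigma).\tag{A.13}$$

If $\mathcal E$ is nonempty and $|B_i|\ge2Z$, then $n|A_i|\ge|B_i|/4$, so $p_i$ is confined to an interval of length at most $4Z/|B_i|$. Therefore
$$\operatorname{meas}\mathcal E(\kappa,\sigma)\le\prod_{i=1}^d\mathbf 1_{\{|A_i|\le Y\}}\min(1,4Z/|B_i|).$$
Again, the $i$-th factor depends only on $v_i$. Apply Lemma B.1(i) at the $O(\log n)$ levels $X=2^jZ\lesssim R^2$. The sum of this factor over $v_i$ is
$$\lesssim\sum_X\frac ZX\,Y(X+RY)\log R\lessapprox N.$$
Thus $\sum_\kappa\operatorname{meas}\mathcal E(\kappa,\sigma)\lessapprox N^d$ for every $\sigma\in\mathcal D$. By (A.13), these terms also contribute $\lessapprox N^{d-1}$.

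This proves (A.9), and (2.5) follows on taking $\gamma$ small. The last assertion of (a) is Markov's inequality.

**Step 5: proof of (b).** We use Weyl differencing, with a bound that serves a whole dyadic range of $n$. Let $n_0$ be a power of two, and put $N_0=\sqrt{n_0}$ and $L_0=n_0^\gamma$. For $n_0/2\le n\le n_0$, expanding the square and applying Poisson summation as in (A.10) gives
$$|\varphi_p(ns)|^2\lesssim N_0^{-d}\mathcal N(s,p),$$
where
$$\mathcal N(s,p)=\#\{\kappa\in\mathbb Z^d:\ |\kappa|\le2L_0N_0,\ \operatorname{dist}(2s\Sigma_p^{-1}\kappa,\mathbb Z^d)\le2L_0/N_0\}\ge1.$$

Write $s=\lambda s_0$, with $\lambda\in[1,2]$ and $s_0\ge1/N_0$. The $i$-th coordinate of $2s\Sigma_p^{-1}\kappa$ is $2s_0(z_i\kappa_i-z_{d+1}\kappa_{d+1})$, and $z$ ranges over a bounded set. For fixed $z_{d+1}$, the admissible $z_i$ have measure $O(1)$ if $\kappa_i=0$. Otherwise, they have measure $\lesssim(L_0/N_0)\{1+1/(s_0|\kappa_i|)\}$. The sum of these bounds over $\kappa_i$ is $\lessapprox1$, so
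$$\int_{\mathscr P_\tau}\int_1^2\mathcal N(\lambda s_0,p)\,\mathrm d\lambda\,\mathrm dp\lessapprox1.$$
The sum in (A.6) is $\lesssim\int_{T_0}^{4n^d}|\varphi_p(t)|\,\mathrm dt/t$. Using $\mathcal N^{1/2}\le\mathcal N$ and summing over dyadic $s_0$, we obtain
$$\int_{\mathscr P_\tau}\max_{n_0/2\le n\le n_0}\Delta_n(p)\,\mathrm dp\lessapprox n_0^{-d/4}.$$
For small $\gamma$, Markov's inequality and the Borel–Cantelli lemma give (b). ∎

### Proof of Corollary 2.5

By the triangle inequality, $\sup_\ell|F_{n,p}-G_d|$ and $n^{-1}\sup_\ell|H_1|$ differ by at most $\Delta_n(p)+O(n^{-2})$. Now apply Theorem 2.3. The function $H_1$ is not zero, since $G_d,G_{d+2},\dots$ are linearly independent and the coefficient of $G_d$ is $q_2(0)=(1-S)/12\ne0$. ∎

### Proof of Corollary 2.6

On $[x_1/2,2x_2]$, the function $E_{n,p}-G_d$ and its derivatives are $O(1/n)$. Hence $E_{n,p}'\ge c>0$ there for large $n$. This gives the existence and uniqueness of $\ell_n$, and Taylor's formula gives its expansion.

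By the multivariate Berry–Esseen theorem, $\Delta_n(p)\to0$ uniformly on $\mathscr P_\tau$. The points $\ell_n\pm2\Delta_n(p)/c$ therefore lie in $[x_1/2,2x_2]$ for large $n$. At the lower point $F_{n,p}$ is smaller than $G_d(x)$, and at the upper point it is larger. So the quantile lies between them. ∎

### Proof of Theorem 3.1

We have $\mathbb P(p_0\in\mathcal C_n)=F_{n,p_0}(\ell_n(x_\alpha,p_0))$, while $E_{n,p_0}(\ell_n(x_\alpha,p_0))=1-\alpha$. Both inequalities follow.

If $K/n\in\mathscr P_{2\tau}$, the Hessian of $p\mapsto\sum_{i=1}^{d+1}K_i^2/(np_i)$ is at least $n/(2\tau^2)$ times the identity. By implicit differentiation, the Hessian of $p\mapsto\ell_n(x_\alpha,p)$ is $O(1/n)$. For large $n$, the set $\mathcal C_n$ is thus a sublevel set of a convex function on $\mathscr P_\tau$. ∎

## Appendix B. Counting estimates

The following lemma is used in Steps 3 and 4 of the proof of Theorem 2.3. For $\sigma\in\mathcal D$ and $v\in\mathbb R^3$, put $a(v)=\sum_{j=1}^3\sigma_jv_j$ and $b(v)=\sum_{j=1}^3\sigma_jv_j^2$. For $R\ge2$, let
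$$\mathcal M_\sigma(Y,X)=\#\{v\in\mathbb Z^3\cap[-R,R]^3:\ |a(v)|\le Y,\ |b(v)|\le X\}.$$

**Lemma B.1.**

*(i) If $1\le Y\le R$ and $X\ge1$, then $\mathcal M_\sigma(Y,X)\lesssim Y(X+RY)\log R$, uniformly in $\sigma\in\mathcal D$.*

*(ii) If $1\le M\le R$ and $\nu(\sigma)=\mathcal M_\sigma(1/M,R/M)$, then*
$$\int_{\mathcal D}\nu(\sigma)^d\,\mathrm d\sigma\lesssim R^d(M^{-2d}+R^{-1})(\log R)^{d+1}.$$

**Proof.** We first put $a$ and $b$ in normal form. The vector $v_*=-(1,1,1)/\sigma_4$ satisfies $a(v_*)=1$ and $b(v_*)=-1/\sigma_4$, and it is $b$-orthogonal to the plane $\{a=0\}$. The determinant of $b$ is $\sigma_1\sigma_2\sigma_3$, so both eigenvalues of the restriction of $b$ to this plane have absolute value $\asymp1$. Hence there is a matrix $U$, with third column $v_*$ and $\|U\|+\|U^{-1}\|\lesssim1$, such that
$$a(Ux)=x_3,\qquad b(Ux)=b_0(x_1,x_2)-x_3^2/\sigma_4,$$
where $b_0$ is either $2x_1x_2$ or $\pm(x_1^2+x_2^2)$.

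For $m\in\mathbb Z^3$, put $\xi=U^\top m$ and $m_4=-m_1-m_2-m_3$, so that $\xi_3=m_4/\sigma_4$. The matrix of $b_0$ is its own inverse. Inverting the matrices in the identity for $b$ therefore gives
$$b_0(\xi_1,\xi_2)=\sum_{j=1}^4m_j^2/\sigma_j.\tag{B.1}$$

(i) In the coordinates $x$, the unit cubes centered at the counted points lie in the region
$$|x|\lesssim R,\qquad|x_3|\lesssim Y,\qquad|x_1x_2|\lesssim X+RY.$$
Its volume is $O(Y(X+RY)\log R)$.

(ii) The counted points satisfy $|x|\lesssim R$, $|x_3|\le1/M$ and $|b_0(x_1,x_2)|\lesssim R/M$. This region is covered by $O(\log R)$ boxes $\{|x_i|\le CX_i,\ i=1,2,3\}$ with
$$X_1X_2=R/M,\qquad X_1,X_2\gtrsim1/M,\qquad X_3=1/M.$$
If $b_0$ is definite, one box with $X_1=X_2$ suffices. Otherwise, let $X_1$ run through the powers of two in $[1/(2M),2R]$.

Choose a nonnegative Schwartz function $\chi_0$ that is at least $1$ on $[-C,C]$ and has $\hat\chi_0$ supported in $[-1,1]$. Poisson summation of $\prod_i\chi_0(x_i/X_i)$ bounds the number of lattice points in a box by a constant times
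$$RM^{-2}\,\#\{m\in\mathbb Z^3:\ |\xi_i|\le1/X_i\text{ for }i=1,2,3\}.$$
By (B.1), each such $m$ satisfies $|m|\le C'M$ and $|\sum_{j=1}^4m_j^2/\sigma_j|\le2M/R$. Let $\mu(\sigma)$ be the number of nonzero $m$ with these two properties. We have shown that $\nu\lesssim RM^{-2}(1+\mu)\log R$, and part (i) gives $\nu\lesssim R\log R$. Treating the cases $\mu=0$ and $\mu\ge1$ separately, we get
$$\nu^d\lesssim(R\log R)^d(M^{-2d}+M^{-2}\mu).\tag{B.2}$$

It remains to integrate $\mu$. For $c\in[0,1]^4$ with $\max_jc_j=1$, let $f_c(\sigma)=\sum_{j=1}^4c_j/\sigma_j$. We claim that, uniformly in $c$ and $t>0$,
$$\operatorname{meas}\{\sigma\in\mathcal D:\ |f_c(\sigma)|\le t\}\lesssim t\log(2+1/t).\tag{B.3}$$
By compactness, it is enough to prove this near each pair $(c,\sigma)$. Where $\nabla f_c\ne0$, the measure is locally $O(t)$.

At a critical point, the four numbers $c_j/\sigma_j^2$ are equal, and hence positive. The Hessian is then a positive multiple of $\sum_{j=1}^4h_j^2/\sigma_j$, restricted to $\sum_jh_j=0$. A nondegenerate form in four variables has rank at least two on any hyperplane. The Morse lemma with parameters thus provides local coordinates, depending smoothly on $c$, in which $f_c=\pm y_1^2\pm y_2^2+f^0(y_3,c)$. In a bounded region, the set where $\pm y_1^2\pm y_2^2$ lies in a given interval of length $2t$ has area $O(t\log(2+1/t))$. This proves (B.3).

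Applying (B.3) with $c_j=m_j^2/\max_im_i^2$ gives
$$\int_{\mathcal D}\mu\,\mathrm d\sigma\lesssim\sum_{m\in\mathbb Z^3,\ 0<|m|\le C'M}\frac{M\log R}{R|m|^2}\lesssim\frac{M^2\log R}R.$$
Together with (B.2), this proves (ii). ∎
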